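\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{\gamma^\star}
\newcommand{\bs}{\beta^\star}

\begin{document}

\title{Approximating the nucleolus in an ocean with islands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many voting bodies consist of some large members, the islands, and an ocean of small ones. We determine the limit of the nucleolus when the ocean is split arbitrarily into ever smaller voters. For fixed islands and all but finitely many quotas, which we characterize, the ocean receives the largest share that the least core of the limit game allows and divides it in proportion to weight. The error is at most linear in the largest weight in the ocean. We disprove an error bound conjectured by Kurz and prove a corrected one. As a counterpart of Neyman's theorem on the asymptotic value, we show that the weighted majority game of a probability measure has an asymptotic nucleolus for all but countably many quotas, provided that the measure is not purely atomic or that its atoms follow a power law.
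\end{abstract}

\maketitle

\section{Introduction}

Suppose that three investors own 30\% of a company each and that the other 10\% are spread over very many small shareholders. If a resolution needs 66\% of the votes, the nucleolus gives the small shareholders almost nothing. If it needs two thirds, they get about one third of the total power, divided nearly in proportion to their holdings. If it needs 70\%, they get one quarter, and each of them gets the same amount whatever he or she owns. The purpose of this paper is to find the law behind such examples, together with error bounds.

Without large voters the answer is known. For a weighted game with relative weights $w$ and quota $q$, Kurz, Napel, and Nohn \cite{KNN} proved that the $\Vert\cdot\Vert_1$-distance between the nucleolus $\nu$ and $w$ is at most $2\max_i w_i/\min\{q,1-q\}$. Kurz \cite{Kurz,KurzDiam} extended this bound to the least core and showed that its shape cannot be improved. The bound says little as soon as one voter is large.

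For that case Kurz \cite[Section 5]{Kurz} divides the voters into a set $M$ of \emph{islands} and an \emph{ocean} $O$ with total weight $\alpha$ and maximum weight $\Delta$. He treats the ocean as a continuum, takes an optimal solution of the linear program for the least core, and distributes the ocean's share in proportion to weight. He conjectures that the resulting vector $x^\star$ satisfies
\begin{equation}\label{eq_conj}
  \Vert \nu-x^\star\Vert_1\le\frac{c\,\Delta}{\min\{|q-w(S)| : S\subseteq M\}}
\end{equation}
for a constant $c$.

We show that (\ref{eq_conj}) is false, even if the linear program has a unique solution, and then determine what is true. To the oceanic game $G=(q;w_M)$ we attach a vector $\nu^G$. It gives the ocean the \emph{largest} share that occurs in an optimal solution, and it divides the rest according to a game on the islands alone. For fixed islands and all but at most $2^{2/\alpha}$ quotas, we prove
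\begin{equation}\label{eq_main}
  \Vert \nu-\nu^G\Vert_1\le C_G\,\Delta
\end{equation}
for every way of splitting the ocean, and we characterize the exceptions (Theorem~\ref{thm_regular}). The order $\Delta$ is best possible in general. A bound of the shape (\ref{eq_conj}) holds once the numbers $w(S)$ are replaced by a larger finite set and $c$ may depend on $|M|$ (Theorem~\ref{thm_corrected}).

Real weight distributions rarely separate into a few islands and an ocean, and Leech \cite{Leech} has called for a unified treatment of limits with and without large voters. Our central estimate, Theorem~\ref{thm_prop}, needs no such separation. It bounds the deviation from proportionality inside the ocean for any number of islands, and the ocean may contain voters on many different scales. One consequence is that, if $\alpha$ is bounded from below, then (\ref{eq_main}) holds outside a set of quotas of small measure with a constant that does not depend on the islands (Corollary~\ref{cor_uniform}).

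Another consequence concerns infinitely many voters. Let $\omega$ be a Borel probability measure on $[0,1]$. Let $\omega_1\ge\omega_2\ge\dots$ be the masses of its atoms, padded with zeros if necessary, and put $R_k=1-\omega_1-\dots-\omega_k$. A finite Borel partition $\Pi$ of $[0,1]$ defines a weighted game $v_\Pi$ with quota $q$ in which the cell $A$ has weight $\omega(A)$. A sequence of such partitions is \emph{admissible} if each refines the previous one and any two points are eventually separated, cf.\ \cite{Kannai}.

\begin{Theorem}\label{thm_asymptotic}
Suppose that $\omega_k\le R_k^{1+c}$ for some $c>0$ and all large $k$. Then for all but countably many $q\in(0,1)$ there is a probability measure $\xi$ such that
$$
  \lim_{n\to\infty}\sum_{A\in\Pi_n}\left|\nu_A(v_{\Pi_n})-\xi(A)\right|=0
$$
for every admissible sequence $(\Pi_n)$. Outside a finite set of atoms, $\xi$ is a multiple of $\omega$.
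\end{Theorem}

The assumption holds for every measure that is not purely atomic. It also holds if $\omega_k$ has order $k^{-s}$ for some $s>1$. Exceptional quotas do occur, as the quota of 70\% above shows.

For the Shapley value the corresponding theory is classical. Shapiro and Shapley \cite{ShapiroShapley} and Milnor and Shapley \cite{MilnorShapley} treated finitely many islands, and Neyman \cite{Neyman} proved that every weighted majority game has an asymptotic value. Limits of the Penrose--Banzhaf index in the presence of islands are given in \cite{DubeyShapley}.

For the nucleolus, the closest earlier work is Galil's study \cite{Galil} of games with major and minor players, which Kurz cites as a preliminary step towards (\ref{eq_conj}). We claim no novelty for plain convergence with fixed islands and equal small voters. An asymptotic nucleolus for market games was studied in \cite{EMS}. Computing the nucleolus of a weighted game is NP-hard \cite{Elkind}, whereas $\nu^G$ is obtained from linear programs whose size depends only on $|M|$. From \cite{KNN,Kurz} we take the idea of testing a payoff vector against a cheap winning coalition. The main new tools are an exchange argument for dual solutions (Lemma~\ref{lemma_ladder}) and the determination of the ocean's share (Lemma~\ref{lemma_share}).

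Section~\ref{sec_prelim} fixes the notation and defines $\nu^G$. Section~\ref{sec_main} introduces the relevant invariants and proves first the lower and then the upper bounds. Their implications, including Theorem~\ref{thm_asymptotic}, follow in Section~\ref{sec_impl}, and open problems in Section~\ref{sec_concl}. Three technical proofs are given in Appendix~\ref{sec_proofs}.

\section{Preliminaries}\label{sec_prelim}

We write $x(S)=\sum_{i\in S}x_i$, $x_S=(x_i)_{i\in S}$, $a^+=\max\{a,0\}$, and $\phi(t)=\min\{t,1-t\}$.

\subsection{Weighted games and the nucleolus}

A game on a finite set $N$ is a map $u\colon 2^N\to\R$ with $u(\emptyset)=0$. The \emph{excess} of a coalition $S$ at $x\in\R^N$ is $u(S)-x(S)$. The \emph{prenucleolus} $\nu(u)$ is the unique $x$ with $x(N)=u(N)$ whose decreasingly sorted list of excesses is lexicographically minimal. It is symmetric. Null players get zero, and deleting them does not affect the others. We use three further standard facts about $x=\nu(u)$, see \cite{PS}.

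\begin{itemize}
\item[(N1)] Let $e\in\R$ and $h\in\R^N$ with $h(N)=0$. If $h(S)\ge0$ for all $S$ with excess at least $e$, then $h(S)=0$ for all these $S$. (Otherwise a small step in direction $h$ improves $x$.)
\item[(N2)] For $\emptyset\ne M\subseteq N$, the vector $x_M$ is the prenucleolus of the \emph{reduced game} on $M$. In this game $M$ has worth $x(M)$, and $\emptyset\neq S\subsetneq M$ has worth $\max_{T\subseteq N\setminus M}\left(u(S\cup T)-x(T)\right)$ \cite{Sobolev}.
\item[(N3)] For fixed $N$, the map $\nu$ is continuous and consists of finitely many linear pieces \cite{Kohlberg}. Hence it is Lipschitz continuous.
\end{itemize}

Throughout, $w\in\R_{>0}^N$, $w(N)=1$, and $0<q<1$. In the \emph{weighted game} $v=[q;w]$, a coalition $W$ is winning and has worth $1$ if $w(W)\ge q$. Otherwise it has worth $0$.

The vector $x=\nu(v)$ is non-negative. Indeed, if $x_i<0$, then every coalition of maximum excess contains $i$ and differs from $N$, so that $h=1_{\{i\}}-1_N/|N|$ contradicts (N1). Thus $\nu(v)$ is the nucleolus in the sense of \cite{Kurz}, and we use this name. It agrees with Schmeidler's nucleolus \cite{Schmeidler} if no voter wins alone. It belongs to the \emph{least core}, the set of all $x\ge0$ with $x(N)=1$ that maximize the smallest payoff of a winning coalition.

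\subsection{Oceanic games and their linear programs}

An \emph{oceanic game} $G=(q;w_M)$ consists of a quota and the weights of a set $M$ of $m\ge0$ islands, where $\alpha:=1-w(M)>0$. A \emph{realization} of $G$ is a weighted game $[q;w]$ on a disjoint union $N=M\cup O$, so that $w(O)=\alpha$. We put $\Delta=\max_{j\in O}w_j$. The symbols $K_m$ and $C_G$ denote positive constants that depend only on $m$ and only on $G$, respectively. Their values may change from line to line.

A pair $(S,t)$ with $S\subseteq M$ and $t\in[0,1]$ is \emph{winning} if $w(S)+\alpha t\ge q$. Equivalently, $S\in\cS$ and $t\ge t_S$, where
$$
  \cS=\{S\subseteq M: w(S)+\alpha\ge q\},\qquad t_S=(q-w(S))^+/\alpha .
$$
Let $Z$ be the simplex of all $z=(y,\beta)\in\R^M_{\ge0}\times\R_{\ge0}$ with $y(M)+\beta=1$. Kurz's linear program is equivalent to
\begin{equation}\label{eq_lp}
  \gs=\max_{(y,\beta)\in Z}\ \min_{S\in\cS}\ \left(y(S)+\beta t_S\right).
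\end{equation}
Let $Z^\star$ be its set of optimal solutions. The \emph{slack} of $S\in\cS$ is $s_S(z)=y(S)+\beta t_S-\gs$, and $\cT$ is the set of all $S\in\cS$ whose slack vanishes on all of $Z^\star$.

In a realization, we extend $z$ to $\hat z\in\R^N$ by giving $\beta w_j/\alpha$ to each $j\in O$. If $W=S\cup T$ is winning, with $S\subseteq M$ and $T\subseteq O$, then $w(T)/\alpha\ge t_S$ and
\begin{equation}\label{eq_ext}
  \hat z(W)=\gs+s_S(z)+\beta\left(w(T)/\alpha-t_S\right).
\end{equation}
Conversely, for $x$ in the least core of a realization we put
$$
  z(x)=(x_M,x(O)),\qquad \theta(x)=\frac{x(O)}{\alpha},\qquad
  D(x)=\sum_{j\in O}\left|x_j-\theta(x)w_j\right|.
$$
So $D(x)$ measures the deviation from proportionality inside the ocean, and $D(x)\le2x(O)$.

\begin{Definition}
Let $\bs=\max\{\beta:(y,\beta)\in Z^\star\}$. Define a game $u^\star$ on $M$ by $u^\star(M)=1-\bs$, by $u^\star(S)=1-\bs t_S$ for $S\in\cS\setminus\{\emptyset,M\}$, and by $u^\star(S)=0$ otherwise. The \emph{oceanic nucleolus} $\nu^G$ gives $\nu_i(u^\star)$ to each island $i$ and $\bs w_j/\alpha$ to each $j\in O$.
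\end{Definition}

\begin{Lemma}\label{lemma_lp}
Let $G$ be an oceanic game.
\begin{itemize}
\item[(a)] We have $q\le\gs\le1$. If $\bs>0$, then $\gs<1$.
\item[(b)] If $x$ is in the least core of a realization, then $x(W)\ge\gs$ for every winning $W$.
\item[(c)] There is a probability vector $\lambda$ with support $\cT$ such that $\sum_{S\ni i}\lambda_S\le\gs$ for all $i\in M$ and $\sum_S\lambda_St_S\le\gs$. In particular, $\sum_S\lambda_Ss_S(z)\le0$ for all $z\in Z$.
\item[(d)] Let $\delta>0$ be sufficiently small in terms of $G$. If $z\in Z$ and $s_S(z)\ge-\delta$ for all $S\in\cS$, then there is $z^0\in Z^\star$ with $\Vert z-z^0\Vert_1\le C_G\delta$ and with $s_S(z^0)=0$ whenever $s_S(z)\le\delta$.
\end{itemize}
\end{Lemma}
\begin{proof}
For (a), take $z=(w_M,\alpha)$ for the lower bound, and note that $t_M<1$ and $\gs\le1-\bs(1-t_M)$. Part (b) follows from (\ref{eq_ext}) with $z\in Z^\star$. Part (c) is linear programming duality with strict complementarity \cite{GT}.

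For (d), consider for each $\mathcal A\subseteq\cS$ the linear system $z^0\in Z$, $s_S(z^0)\ge0$ for $S\in\cS$, and $s_S(z^0)\le0$ for $S\in\mathcal A$. If it is infeasible, then by compactness every point of $Z$ violates it by at least a fixed positive amount. So for small $\delta$ the system with $\mathcal A=\{S:s_S(z)\le\delta\}$ is feasible. By Hoffman's theorem \cite{Hoffman}, the distance from a point to the solution set of a fixed feasible linear system is at most a constant times the largest violation.
\end{proof}

\section{Inequalities between the nucleolus and its approximation}\label{sec_main}

\subsection{Invariants of oceans and islands}

A voter in the ocean causes no rounding error if the lighter voters together are much heavier. The first invariant ignores such voters.

\begin{Definition}
For $\eps\ge0$, the \emph{grain} of the ocean is
$$
  \Delta_\eps=\max\bigl\{w_j: j\in O,\ w_j>\eps\, w(\{i\in O:w_i<w_j\})\bigr\}.
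$$
\end{Definition}

The grain is non-increasing in $\eps$, and $\Delta_0=\Delta$. The second invariant takes the place of $\min\{q,1-q\}$.

\begin{Definition}
A \emph{ladder} with $r\ge0$ steps is a chain $\emptyset=P_0\subseteq\dots\subseteq P_r\subseteq M$ such that $w_i\le\alpha_{l-1}/2$ for all $l\ge1$ and $i\in P_l$, where $\alpha_l=\alpha+w(P_l)$. Its \emph{rest} is $B=M\setminus P_r$. Its \emph{margin} $\mu$ and its \emph{quality} $\rho$ are
$$
  \mu=\min\{1-q-w(T): T\subseteq B,\ w(T)\le1-q\},\qquad \rho=\frac{q\mu}{9^r+1}.
$$
\end{Definition}

There is always a ladder with one step whose rest consists of the islands heavier than $\alpha/2$. For fixed islands, its margin vanishes for at most $2^{2/\alpha}$ quotas.

The third invariant locates the jumps of $\bs$. Let $Q$ be the polytope of all $(\lambda,\kappa)$, where $\lambda$ is a probability vector on $2^M$, $\kappa\in[0,1]$, and $\sum_{S\ni i}\lambda_S\le\kappa$ for all $i\in M$. It depends only on $m$.

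\begin{Definition}
The set $E(w_M)$ of \emph{critical quotas} consists of the numbers $w(S)$ and $w(S)+\alpha$ for $S\subseteq M$ and of the zeros in $[0,\infty)$ of the functions
$$
  \psi_{\lambda,\kappa}(p)=\frac1\alpha\sum_{S\subseteq M}\lambda_S\,(p-w(S))^+-\kappa,
$$
where $(\lambda,\kappa)$ runs over the vertices of $Q$. We denote the distance from $q$ to $E(w_M)$ by $d$.
\end{Definition}

\begin{Lemma}\label{lemma_slope}
We have $|E(w_M)|\le K_m$, and $d$ is continuous in $w_M$. Where $d>0$, also $\bs$ and $\nu(u^\star)$ are continuous in $w_M$. If $d>0$ and all slacks of $(y,\beta)\in Z$ are at least $-\delta$, then
$$
  |\beta-\bs|\le K_m\,\delta\max\{1,\alpha/d\}.
$$
\end{Lemma}
\begin{proof}
For fixed $\beta$, the value of (\ref{eq_lp}) is a concave function of $\beta$ whose slopes have the form $\psi_{\lambda,\kappa}(q)$. The details are in Appendix~\ref{sec_proofs}.
\end{proof}

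\begin{Definition}
The game $G$ is \emph{regular} if $\bs=0$ or if $0<t_S<1$ for some $S\in\cT$.
\end{Definition}

\subsection{Lower bounds for the approximation error}

We begin with the example from the introduction.

\begin{Proposition}\label{prop_example}
Take three islands of weight $\frac3{10}$ and $3k+1$ voters of weight $\Delta=\frac1{30k+10}$, where $k\ge1$. Let $x$ be the nucleolus.
\begin{itemize}
\item[(i)] If $\frac23-\frac23\Delta<q<\frac23$, then (\ref{eq_lp}) has a unique optimal solution $z$, and $\Vert x-\hat z\Vert_1\ge\frac12$. Moreover, $q$ has distance at least $\frac1{30}$ from all numbers $w(S)$ and $w(S)+\alpha$.
\item[(ii)] If $q=\frac23$, then $G$ is regular, $\bs=\frac13$, and $\Vert x-\nu^G\Vert_1\ge\Delta$.
\end{itemize}
\end{Proposition}
\begin{proof}
In both cases a minimal winning coalition consists of all three islands, or of two islands and $2k+1$ small voters. By symmetry, $x$ treats the islands equally and gives the same amount $p$ to each small voter. The two kinds of coalitions then get $1-(3k+1)p$ and $\frac23+\frac p3$. The minimum of these is maximal only for $p=\frac1{9k+4}$. Hence $x(O)=\frac{3k+1}{9k+4}\ge\frac14$.

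In (\ref{eq_lp}), the family $\cS$ consists of $M$, with $t_M=0$, and of the three pairs, with $t_S=10q-6$. The average payoff of the pairs is $\frac23-\beta(\frac23-t_S)$. In case (i), the only optimal solution is therefore $(\frac13,\frac13,\frac13,0)$, whose extension has distance $2x(O)$ from $x$. The last claim of (i) follows from $\frac{13}{20}<q<\frac23$. In case (ii), the optimal solutions are given by $y_i=(1-\beta)/3$ with $0\le\beta\le\frac13$. So the pairs belong to $\cT$, and $\Vert x-\nu^G\Vert_1=\frac2{27k+12}$.
\end{proof}

For $k\to\infty$, part (i) disproves (\ref{eq_conj}). Part (ii) shows that the limit is not found by continuing (\ref{eq_lp}) lexicographically in the usual way. That procedure would next maximize $y(M)$ and so give $\beta=0$.

In an irregular game the weights inside the ocean lose their meaning.

\begin{Proposition}\label{prop_irregular}
If $G$ is not regular, then there is $c>0$ such that the nucleolus $x$ of every realization satisfies $x_j\ge c/|O|$ for all $j\in O$. Consequently, there are realizations with arbitrarily small $\Delta$ for which $D(x)\ge c/4$ and $\Vert x-\nu^G\Vert_1\ge c/4$.
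\end{Proposition}
\begin{proof}
Take $z=(y,\beta)$ in the relative interior of $Z^\star$. Then $\beta>0$, $\gs<1$, and $s_S(z)>0$ for all $S\in\cS\setminus\cT$. Choose $c>0$ with $c\le\beta$, $c\le1-\gs$, and $2c\le s_S(z)$ for these $S$. For $S\in\cT$, put $W_S=S$ if $t_S=0$ and $W_S=S\cup O$ if $t_S=1$.

Define $x'$ by $x'_M=y$ and $x'_j=(\beta-c)w_j/\alpha+c/|O|$ for $j\in O$. At $x'$, each $W_S$ has excess $1-\gs$. Every other coalition has excess at most $1-\gs-c/|O|$, because it is losing, or its island part lies in $\cS\setminus\cT$, or it arises from some $W_S$ by adding ocean voters.

By Lemma~\ref{lemma_lp}(b) and (c), each $W_S$ also has excess $1-\gs$ at $x$, and no coalition has more. By lexicographic minimality, all other excesses at $x$ are at most $1-\gs-c/|O|$. Since $\sum_S\lambda_St_S\le\gs<1$, some $S\in\cT$ has $t_S=0$. The coalition $S\cup\{j\}$ now gives $x_j\ge c/|O|$.

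For the last claim, let half of the ocean voters have total weight at most $c\alpha/4$. They receive at least $c/2$ from $x$ and at most $c/4$ from any proportional division of at most one unit.
\end{proof}

Three islands of weight $\frac3{10}$ with $q=\frac7{10}$ form an irregular game. Here the only optimal solution of (\ref{eq_lp}) is $(\frac14,\frac14,\frac14,\frac14)$, and all ocean voters are interchangeable.

\subsection{Upper bounds for the approximation error}

We first bound $D(x)$. If the payoffs in the ocean are not proportional, then a coalition that needs only part of the ocean can obtain that part cheaply.

\begin{Lemma}\label{lemma_round}
Let $x$ be in the least core of a realization and let $0\le\eps\le\frac1{12}$. Every winning pair $(S,t)$ satisfies
$$
  x(S)+x(O)\,t-\gs\ \ge\ \frac{D(x)}2\bigl(\phi(t)-12\eps\bigr)-2\theta(x)\Delta_\eps .
$$
\end{Lemma}
\begin{proof}
Round a cheap fractional coalition, starting with the heavy voters, and pass each rounding error on to lighter voters. See Appendix~\ref{sec_proofs}.
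\end{proof}

The inequality gives no bound on $D(x)$ if $t$ is close to $0$ or $1$. With many islands, such values of $t_S$ can occur at every quota. The next lemma shows that a dual solution can nevertheless be chosen to use intermediate values of $t$.

\begin{Lemma}\label{lemma_ladder}
Suppose that $G$ has a ladder of quality $\rho$ and that no island is heavier than $1-q$. Then there is a random winning pair $(S,t)$ with $\EE t=\gs$, $\PP(i\in S)=\gs$ for all $i\in M$, and $\EE\phi(t)\ge\rho$.
\end{Lemma}
\begin{proof}
Maximize $\EE\phi(t)$, and exchange single islands against lighter islands and a piece of the ocean. See Appendix~\ref{sec_proofs}.
\end{proof}

\begin{Theorem}\label{thm_prop}
Let $G$ have a ladder of quality $\rho>0$. Every $x$ in the least core of a realization satisfies
$$
  \sum_{j\in O}\left|x_j-\theta(x)w_j\right|\ \le\ \frac{8\,\theta(x)\,\Delta_{\rho/24}}{\rho}.
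$$
\end{Theorem}
\begin{proof}
Put $\eps=\rho/24$. If no island is heavier than $1-q$, insert the random pair of Lemma~\ref{lemma_ladder} into Lemma~\ref{lemma_round}. The left-hand side has expectation $0$, so $D(x)\rho/4\le2\theta(x)\Delta_\eps$.

Otherwise some island belongs to every $S\in\cS$, so $\gs=1$. By Lemma~\ref{lemma_lp}(b), $x_j=0$ whenever $w_j\le1-q$. Thus $D(x)=0$ unless some $j\in O$ has $w_j>1-q\ge\rho$. In that case $\Delta_\eps>\rho$, and the claim follows from $D(x)\le2x(O)\le 2\theta(x)$.
\end{proof}

Next we turn to the islands. Their payoffs are determined by the ocean's share, up to a small error.

\begin{Lemma}\label{lemma_reduce}
Let $x$ be the nucleolus of a realization, $0\le\eps\le1$, and $\delta\ge\max\{D(x),\Delta_\eps/\alpha\}$. Then all slacks of $z(x)$ are at least $-2\delta$, and
$$
  \Vert x-\nu^G\Vert_1\le K_m\left(\delta+|x(O)-\bs|\right).
$$
\end{Lemma}
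\begin{proof}
Put $\beta=x(O)$. Insert the ocean voters in order of increasing weight. Each new weight is at most $\Delta_\eps$ or at most the total inserted before. By induction, consecutive subset sums of $O$ differ by at most $\Delta_\eps$. Moreover, $|x(T)-\beta w(T)/\alpha|\le\delta$ for all $T\subseteq O$. Hence for each $t\in[0,1)$ there is $T\subseteq O$ with
\begin{equation}\label{eq_dense}
  w(T)>\alpha t\qquad\text{and}\qquad x(T)\le\beta t+2\delta .
\end{equation}
For $S\in\cS$, let $c_S$ be the minimum of $x(T)$ over all $T\subseteq O$ for which $S\cup T$ wins. Using (\ref{eq_dense}), or $T=O$ if $t_S=1$, we get
\begin{equation}\label{eq_cost}
  \beta t_S-\delta\le c_S\le\beta t_S+2\delta .
\end{equation}
Since $x(S)+c_S\ge\gs$, the first claim follows.

In the reduced game on $M$, the coalition $M$ has worth $1-\beta$. A non-empty proper subset $S$ has worth $1-c_S$ if $S\in\cS$ and worth $0$ otherwise. So the reduced game differs from $u^\star$ by at most $2\delta+|\beta-\bs|$ on each coalition, and (N2) and (N3) bound the error on $M$. The error on $O$ is at most $\delta+|\beta-\bs|$.
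\end{proof}

It remains to find the ocean's share. The idea is that a coalition of maximum excess together with one superfluous small voter has almost maximum excess. The nucleolus therefore raises the payoffs of small voters before it considers any coalition with a substantial slack.

\begin{Lemma}\label{lemma_share}
Under the assumptions of Lemma~\ref{lemma_reduce}, we have $|x(O)-\bs|\le C_G\delta$.
\end{Lemma}
\begin{proof}
We may assume that $\delta$ is small in terms of $G$. Put $z=z(x)$. If $\bs=0$, the claim follows from Lemma~\ref{lemma_lp}(d). So let $\bs>0$, which implies $\gs<1$.

By Lemma~\ref{lemma_lp}(c), we can fix $S_0\in\cT$ with $t_{S_0}<1$. All slacks of $z$ are at least $-2\delta$ and their $\lambda$-average is at most $0$, so $s_{S_0}(z)\le2\delta/\lambda_{S_0}$. Choose $T_0$ as in (\ref{eq_dense}) for $t=t_{S_0}$. Then $W_0=S_0\cup T_0$ is winning and $x(W_0)\le\gs+C\delta$, where $C=2+2/\lambda_{S_0}$.

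Let $\mathcal W$ be the family of all coalitions with excess at least $1-\gs-C\delta$. It contains $W_0$. For small $\delta$ this threshold is positive, so all members of $\mathcal W$ are winning. By (\ref{eq_cost}), every $W\in\mathcal W$ satisfies $s_{W\cap M}(z)\le(C+1)\delta$. Lemma~\ref{lemma_lp}(d), applied with $(C+1)\delta$, gives $z^0=(y^0,\beta^0)\in Z^\star$ with $\Vert z-z^0\Vert_1\le C_G\delta$ and $s_{W\cap M}(z^0)=0$ for all $W\in\mathcal W$.

It suffices to show that $\beta^0=\bs$. Assume $\beta^0<\bs$. Choose $z^1=(y^1,\bs)\in Z^\star$ and $A>0$ with $b:=A\bs-(A+1)\beta^0>0$, and put
$$
  h=x+A\hat z^1-(A+1)\hat z^0 .
$$
Then $h(N)=0$. For $W=S\cup T\in\mathcal W$, Equation~(\ref{eq_ext}) gives
$$
  h(W)=\left(x(W)-\gs\right)+A\,s_S(z^1)+b\left(w(T)/\alpha-t_S\right).
$$
All three terms are non-negative, and the last one is positive for $W_0$. This contradicts (N1).
\end{proof}

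We can now prove three approximation theorems.

\begin{Theorem}\label{thm_grain}
Let $G$ have a ladder of quality $\rho>0$. The nucleolus $x$ of every realization satisfies $\Vert x-\nu^G\Vert_1\le C_G\,\Delta_{\rho/24}$. If $d>0$, then also
$$
  \Vert x-\nu^G\Vert_1\le\frac{K_m\,\Delta_{\rho/24}}{\alpha\rho d}.
$$
\end{Theorem}
\begin{proof}
By Theorem~\ref{thm_prop}, Lemma~\ref{lemma_reduce} applies with $\delta=8\Delta_{\rho/24}/(\alpha\rho)$. Combine it with Lemma~\ref{lemma_share} for the first bound. For the second, use Lemma~\ref{lemma_slope} and $\max\{1,\alpha/d\}\le1/d$.
\end{proof}

\begin{Theorem}\label{thm_regular}
For an oceanic game $G$ the following are equivalent, where $x$ denotes the nucleolus of a realization.
\begin{itemize}
\item[(i)] $G$ is regular.
\item[(ii)] $\Vert x-\nu^G\Vert_1\le C_G\,\Delta$ for all realizations.
\item[(iii)] $D(x)\to0$ along every sequence of realizations with $\Delta\to0$.
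\end{itemize}
For fixed islands, these statements hold for all but at most $2^{2/\alpha}$ quotas.
\end{Theorem}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Proposition~\ref{prop_irregular}.

Assume (i). By Lemmas~\ref{lemma_reduce} and~\ref{lemma_share} it suffices to show $D(x)\le C_G\Delta$, and we may assume that $\Delta$ is small. By Lemma~\ref{lemma_round} with $\eps=0$, all slacks of $z(x)$ are at least $-2\Delta/\alpha$. So $z(x)$ is within $C_G\Delta$ of $Z^\star$ by Lemma~\ref{lemma_lp}(d). If $\bs=0$, then $D(x)\le2x(O)\le C_G\Delta$. Otherwise take $S\in\cT$ with $\phi(t_S)>0$. Then $s_S(z(x))\le C_G\Delta$, and Lemma~\ref{lemma_round} for $(S,t_S)$ gives $D(x)\le C_G\Delta$.

The last claim follows from Theorem~\ref{thm_grain}, applied to the ladder whose rest consists of the islands heavier than $\alpha/2$.
\end{proof}

Finally, we correct the conjectured Inequality~(\ref{eq_conj}).

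\begin{Theorem}\label{thm_corrected}
If $q\notin E(w_M)$, then the nucleolus $x$ of every realization satisfies
$$
  \Vert x-\nu^G\Vert_1\le\frac{K_m\,\Delta}{\min\{|q-p|:p\in E(w_M)\}} .
$$
\end{Theorem}
\begin{proof}
Suppose that $z=(y,\beta)\in Z$ has $\beta>0$ and that $s_S(z)\ge0$ whenever $t_S=0$. Then some $S\in\cS$ has $t_S>0$ and $s_S(z)\le0$. This is clear for $m=0$. For $m\ge1$, we could otherwise spread a small part of $\beta$ evenly over the islands and make all slacks positive. Such an $S$ satisfies $\phi(t_S)\ge d/\alpha$, so that $\alpha\ge2d$.

If $x(O)=\bs=0$, then the reduced game equals $u^\star$ and $x=\nu^G$. Otherwise the observation applies to $z(x)$ or to a point of $Z^\star$, so $\alpha\ge2d$. If $x(O)>0$, the observation for $z(x)$ and Lemma~\ref{lemma_round} with $\eps=0$ give $D(x)\le4\Delta/d$. This bound is trivial if $x(O)=0$. All slacks of $z(x)$ are at least $-2\Delta/\alpha$, so Lemma~\ref{lemma_slope} gives $|x(O)-\bs|\le K_m\Delta/d$. Now apply Lemma~\ref{lemma_reduce} with $\delta=4\Delta/d$.
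\end{proof}

\section{Implications for games with many islands}\label{sec_impl}

The grain allows us to move all but boundedly many islands into the ocean without increasing the order of the error.

\begin{Corollary}\label{cor_uniform}
For all $a,\zeta\in(0,1)$ there is a constant $C$ with the following property. For any islands with $\alpha\ge a$, however many, there is a set of quotas of Lebesgue measure at most $\zeta$ outside of which the nucleolus $x$ of every realization satisfies $\Vert x-\nu^G\Vert_1\le C\Delta$.
\end{Corollary}
\begin{proof}
Let $B$ be the set of islands heavier than $a/2$, and put $\mu_0=2^{-2/a}\zeta/3$ and $\rho_0=\zeta\mu_0/30$. Discard all $q<\zeta/3$ and all $q$ with $0\le1-q-w(T)<\mu_0$ for some $T\subseteq B$. This removes measure at most $2\zeta/3$. For the remaining quotas, the ladder with one step and rest $B$ has quality at least $\rho_0$.

Let $L\supseteq B$ be the set of islands heavier than $a\rho_0/24$. Its size is bounded in terms of $a$ and $\zeta$. Discard also the quotas within distance $\zeta/(6|E(w_L)|)$ of $E(w_L)$. The oceanic game $H=(q;w_L)$ again has a ladder with one step and rest $B$.

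Every realization of $G$ is a realization of $H$ with ocean $N\setminus L$. A voter of this ocean who is heavier than $\Delta=\max_{j\in O}w_j$ has weight at most $w(O)\rho_0/24$. So the grain of $N\setminus L$ for $\eps=\rho_0/24$ is at most $\Delta$, and the second bound of Theorem~\ref{thm_grain} gives $\Vert x-\nu^H\Vert_1\le C\Delta$. The first bound gives $\Vert x-\nu^G\Vert_1\le C_G\Delta$. Since $\Vert\nu^G-\nu^H\Vert_1$ is the same in all realizations, letting $\Delta\to0$ shows that $\nu^G=\nu^H$.
\end{proof}

For proportionality among the small voters, no assumption on $\alpha$ is needed.

\begin{Corollary}\label{cor_penrose}
For each $\zeta\in(0,1)$ there is $\eta>0$ with the following property. Let $w$ be any weight vector and $O$ any non-empty set of voters of weight at most $\eta$. Outside a set of quotas of measure at most $\zeta$, every $x$ in the least core of $[q;w]$ satisfies $D(x)\le\zeta$.
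\end{Corollary}
\begin{proof}
Put $a=\zeta^3/10$. If $\alpha\ge a$, then the first paragraph of the previous proof and Theorem~\ref{thm_prop} give $D(x)\le8\eta/(a\rho_0)$ outside a set of measure $\zeta$. We choose $\eta=\zeta a\rho_0/8$.

Now let $\alpha<a$. Let $\gamma(q)\in[q,1]$ be the smallest payoff of a winning coalition at a least core element $x$ of $[q;w]$. This is a non-decreasing function of $q$. Let $q<1-\alpha$. If $w(W)\ge q+\alpha$, then $w(W\cap M)\ge q$. So the vector $x_M/x(M)$ shows that $\gamma(q+\alpha)\ge\gamma(q)/(1-x(O))$. Hence
$$
  qD(x)\le2\gamma(q+\alpha)\,x(O)\le2\bigl(\gamma(q+\alpha)-\gamma(q)\bigr).
$$
The integral of the right-hand side over $(0,1-\alpha)$ is at most $2\alpha$. By Markov's inequality on $[\zeta/2,1-\alpha)$, the bad quotas have measure at most $\zeta/2+\alpha+4\alpha/\zeta^2\le\zeta$.
\end{proof}

Ladders with many steps are needed for purely atomic measures.

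\begin{proof}[Proof of Theorem~\ref{thm_asymptotic}]
If $\omega$ has finite support, then $v_{\Pi_n}$ is eventually one fixed game, up to null voters. So assume $R_k>0$ for all $k$. Let $a_1,a_2,\dots$ be the atoms. For $k\ge0$ up to their number, let $G_k=(q;\omega_1,\dots,\omega_k)$ and $\eps_k=\sup_{i>k}\omega_i/R_i$. We exclude the countably many quotas in $\bigcup_kE(\omega_1,\dots,\omega_k)$. In particular, no finite set of atoms has mass $1-q$, so all margins are positive.

\emph{Step 1. Some $G_k$ has a ladder whose defining inequalities are strict and whose quality satisfies $\rho>24\eps_k$.}

If there are finitely many atoms, let $k$ be their number and take $r=0$. If there are infinitely many and $R:=\lim_k R_k>0$, fix $b$ with $\omega_{b+1}<R/2$. Take the ladder with one step and rest $\{1,\dots,b\}$. Its quality does not depend on $k\ge b$, and $\eps_k\to0$.

Now let $R_k\to0$. Put $\tau=1+c/2$, and fix $b\ge1$ such that $\omega_i\le R_i^{1+c}<R_i^\tau/2$ for all $i>b$. For $k>b$, start from $P_0=\emptyset$ and $\alpha_0=R_k$, and define
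$$
  P_{l+1}=\{i: b<i\le k,\ R_i^\tau\le\alpha_l\}.
$$
This is a ladder with strict inequalities. Write $P_{l+1}=\{j+1,\dots,k\}$, so that $\alpha_{l+1}=R_j$. If $j>b$, then $\alpha_{l+1}^\tau>\alpha_l$, that is, $\log(1/\alpha_l)$ shrinks by the factor $\tau$. Since $\alpha_l\le R_b<1$, the rest equals $\{1,\dots,b\}$ after $r=O(\log\log(1/R_k))$ steps. The margin then does not depend on $k$. So $1/\rho$ is bounded by a polynomial in $\log(1/R_k)$, whereas $\eps_k\le R_k^c$. Any sufficiently large $k$ will do.

\emph{Step 2. The grain tends to zero.}

Fix $k$ and the ladder from Step~1, and fix $\eps$ with $\eps_k<\eps<\rho/24$. Let $(\Pi_n)$ be admissible, and delete the cells of measure zero. The cell containing $a_i$ decreases to $\{a_i\}$, so its weight tends to $\omega_i$. For every $K$ up to the number of atoms,
\begin{equation}\label{eq_cells}
  \limsup_{n\to\infty}\ \max\{\omega(A):A\in\Pi_n,\ a_1,\dots,a_K\notin A\}\le\omega_{K+1}.
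\end{equation}
Indeed, suppose that for some $p>\omega_{K+1}$ infinitely many $\Pi_n$ contain a cell with $\omega(A\setminus\{a_1,\dots,a_K\})\ge p$. By K\H{o}nig's lemma there is a decreasing sequence of such cells. Its intersection has at most one point, which would be a further atom of mass at least $p$.

For large $n$, take the cells of $a_1,\dots,a_k$ as the islands of an oceanic game $G^n$ realized by $v_{\Pi_n}$. Consider an atom $a_i$ with $i>k$, and let $j$ be the last index with $\omega_j=\omega_i$. By (\ref{eq_cells}), the cells avoiding $a_1,\dots,a_j$ are eventually lighter than $\omega_i$. Their total weight tends to $R_j$, and $\omega_i\le\eps_kR_j<\eps R_j$. So the cell of $a_i$ eventually does not count in the definition of $\Delta_\eps$. Using (\ref{eq_cells}) again, we get $\limsup_n\Delta_\eps\le\omega_{K+1}$ for every $K\ge k$. Thus $\Delta_\eps\to0$.

\emph{Step 3. Convergence.}

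For large $n$, the ladder of $G_k$ is also a ladder of $G^n$. The numbers $\alpha$, $\rho$, and $d$ of $G^n$ converge to those of $G_k$, which are positive. By Theorem~\ref{thm_grain} and Step~2, $\Vert\nu(v_{\Pi_n})-\nu^{G^n}\Vert_1\to0$.

Let $\bs$ and $u^\star$ belong to $G_k$. Let $\xi$ give mass $\nu_i(u^\star)$ to $a_i$ for $i\le k$, and let it equal $(\bs/R_k)\,\omega$ elsewhere. It does not depend on the partitions. The continuity statement of Lemma~\ref{lemma_slope} gives $\sum_{A\in\Pi_n}|\nu^{G^n}_A-\xi(A)|\to0$. This proves the convergence. It also shows that $\xi$ is a probability measure, since the nucleoli are non-negative.
\end{proof}

\section{Conclusions and open problems}\label{sec_concl}

With large voters present, the nucleolus still pays small voters nearly in proportion to their weights, apart from exceptional quotas. The rate per unit of weight is the largest one compatible with the least core of the oceanic game. For finitely many islands, Theorem~\ref{thm_regular} says exactly when this description is valid. Proposition~\ref{prop_example} and Theorem~\ref{thm_corrected} settle the conjecture from \cite{Kurz}.

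Theorem~\ref{thm_asymptotic} does not cover purely atomic measures whose atoms decay much faster than a power, for example geometrically. We do not know whether all such measures have an asymptotic nucleolus for almost every quota. Corollary~\ref{cor_penrose} applies to their finite approximations, but it does not control the large voters.

We have not tried to optimize the constants. It would be interesting to know how fast $K_m$ must grow and whether the factor $9^r$ in the quality of a ladder can be avoided. Avoiding it would extend Theorem~\ref{thm_asymptotic} to all measures with $\omega_k/R_k\to0$.

\appendix

\section{Deferred proofs}\label{sec_proofs}

\begin{proof}[Proof of Lemma~\ref{lemma_slope}]
For $m=0$ we have $E(w_M)=\{0,1\}$ and $\beta=\bs=1$. Let $m\ge1$, and let $c_m\le1$ be the smallest positive coordinate of a vertex of $Q$.

For a vertex $(\lambda,\kappa)$, put $p_0=\min\{w(S):\lambda_S>0\}$. The function $\psi_{\lambda,\kappa}$ equals $-\kappa$ on $[0,p_0]$ and then increases with slope at least $c_m/\alpha$. If $p_0>0$, then $\kappa\ge c_m$. So $\psi_{\lambda,\kappa}$ has exactly one zero in $[0,\infty)$, and this zero is continuous in $w_M$. This proves the claims on $|E(w_M)|$ and $d$. It also gives
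\begin{equation}\label{eq_slope}
  |\psi_{\lambda,\kappa}(q)|\ge c_m\min\{1,d/\alpha\}.
\end{equation}

Let $g(\beta)$ be the value of (\ref{eq_lp}) for fixed $\beta\in[0,1]$. By the minimax theorem,
$$
  g(\beta)=\min_\lambda\Bigl((1-\beta)\max_{i\in M}\sum_{S\ni i}\lambda_S+\beta\sum_S\lambda_St_S\Bigr)
  =\min_{(\lambda,\kappa)}\bigl(\kappa+\beta\,\psi_{\lambda,\kappa}(q)\bigr).
$$
The first minimum is over probability vectors on $\cS$. The second is over the vertices of the face of $Q$ on which $\lambda$ vanishes outside $\cS$. So $g$ is concave and piecewise linear, and its slopes satisfy (\ref{eq_slope}). Hence
$$
  \gs-g(\beta)\ge c_m\min\{1,d/\alpha\}\,|\beta-\bs| .
$$
If all slacks of $(y,\beta)$ are at least $-\delta$, then the left-hand side is at most $\delta$, which gives the stated bound.

Finally, where $d>0$, the family $\cS$ is locally constant in $w_M$. So $g$ depends continuously on $w_M$ in the supremum norm. Its maximizer is unique, so $\bs$ is continuous. By (N3), so is $\nu(u^\star)$.
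\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_round}]
We start from a standard rounding fact. For $J\subseteq O$ and $p\in[0,1]^J$ there is a random $T\subseteq J$ with $\PP(j\in T)=p_j$ such that always
$$
  \Bigl|w(T)-\sum_{j\in J}w_jp_j\Bigr|\le\max_{j\in J}w_j .
$$
To see this, write $p$ as a convex combination of vertices of $\{p'\in[0,1]^J:\sum_j w_jp'_j=\sum_j w_jp_j\}$. Each vertex has at most one fractional coordinate, which we round at random.

Order $O$ by decreasing weight. The set $O_0=\{j\in O:w_j\le\Delta_\eps\}$ is a non-empty final segment. Every other voter weighs at most $\eps$ times the total weight of the later voters.

\emph{Claim.} Let $J\supseteq O_0$ be a final segment. Suppose that $p\in[4\eps,1-4\eps]^J$, or that $J=O_0$ and $p\in[0,1]^J$. Then $T$ can be chosen with the same marginals and with error at most $\Delta_\eps$.

Cut $J$ into consecutive blocks $O_0,O_1,\dots,O_s$, starting at the light end. Here $O_l$ is the shortest run of weight at least $V_{l-1}:=w(O_0\cup\dots\cup O_{l-1})$, except that the last block may be lighter. For $l\ge1$ and $j\in O_l$, the voters after $j$ weigh at most $2V_{l-1}\le4w(O_{l-1})$. Hence $w_j\le4\eps\,w(O_{l-1})$.

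Round the blocks in the order $O_s,\dots,O_0$. Let $Y$ be the weight chosen before block $O_l$ minus its expectation. In $O_l$ apply the rounding fact to the probabilities $p_j-Y/w(O_l)$. This cancels the old error, so the new value of $Y$ is the rounding error of $O_l$ alone. It has mean zero and absolute value at most $\max_{j\in O_l}w_j$. By induction, the modified probabilities lie in $[0,1]$ and have mean $p_j$. The final error is at most $\Delta_\eps$, which proves the claim.

Write $D=D(x)$, $\theta=\theta(x)$, $e_j=x_j-\theta w_j$, and $O^+=\{j\in O:e_j>0\}$. Then $e(O)=0$, $e(O^+)=D/2$, and $|e(J)|\le D/2$ for all $J\subseteq O$. For each $t'\in[0,1]$ we construct a random $T\subseteq O$ with
\begin{equation}\label{eq_cheap}
  \EE w(T)=\alpha t',\qquad |w(T)-\alpha t'|\le\Delta_\eps,\qquad
  \EE e(T)\le\frac D2\bigl(12\eps-\phi(t')\bigr).
\end{equation}

If $\phi(t')\ge4\eps$, apply the claim to $J=O$ and
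$$
  p_j=t'+\bigl(\phi(t')-4\eps\bigr)\bigl(w(O^+)/\alpha-1_{j\in O^+}\bigr).
$$
Then $\EE e(T)=-(\phi(t')-4\eps)D/2$.

If $t'<4\eps$, let $J\supseteq O_0$ be the shortest final segment with $8\eps\,w(J)\ge\alpha t'$. Use the constant probability $p=\alpha t'/w(J)\le8\eps\le1-4\eps$ on $J$. If $J\ne O_0$, then the first voter of $J$ carries at most half of its weight, so minimality gives $p\ge4\eps$. Thus the claim applies, and $|\EE e(T)|\le8\eps D/2$, which implies (\ref{eq_cheap}).

If $t'>1-4\eps$, take the complement of the set constructed for $1-t'$.

Now let $(S,t)$ be winning and put $t'=\min\{1,t+\Delta_\eps/\alpha\}$. If $t'=1$, then $T=O$ almost surely. Otherwise $w(T)\ge\alpha t$. In both cases $S\cup T$ wins. By Lemma~\ref{lemma_lp}(b) and (\ref{eq_cheap}),
$$
  \gs\le x(S)+x(O)\,t'+\frac D2\bigl(12\eps-\phi(t')\bigr).
$$
Replacing $t'$ by $t$ changes the right-hand side by at most $(x(O)+D/2)\Delta_\eps/\alpha\le2\theta\Delta_\eps$.
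\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_ladder}]
Call a random winning pair with finitely many values \emph{balanced} if $\EE t=\gs$ and $\PP(i\in S)=\gs$ for all $i\in M$. Balanced pairs exist: draw $(S,t_S)$ according to $\lambda$ from Lemma~\ref{lemma_lp}(c), and then enlarge $S$ and $t$ at random. Replacing $t$ by $\EE[t\mid S]$ keeps a pair winning and balanced, and it does not decrease $\sigma:=\EE\phi(t)$. Pairs in which $t$ is a function of $S$ form a compact set. So we can fix a balanced pair that maximizes $\sigma$. An \emph{outcome} is a value that it takes with positive probability.

\emph{Exchange principle.} Let $(S,t)$ and $(S',t')$ be outcomes with $t'<\frac12<t$. Then there are no winning pairs $(U,t-\tau)$ and $(U',t'+\tau)$ with $0<\tau<t-t'$ and $1_U+1_{U'}=1_S+1_{S'}$. Otherwise we could move the same small probability from each old pair to the corresponding new one. The result would be balanced. It would have a larger $\sigma$, since $\phi$ lies strictly above its chord on $(t',t)$.

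\emph{Case 1: no outcome has $t<\frac12$.} Then $\sigma=1-\gs$. Cut the ocean into pieces of weight at most $1-q$. Partition these pieces and the islands into the smallest possible number $k\ge2$ of classes of weight at most $1-q$. Any two classes together weigh more than $1-q$, so $k(1-q)<2$. The complement of each class is winning, and every $z\in Z$ pays at least $1/k$ to some class. Hence $\sigma\ge1/k>(1-q)/2\ge\mu/2\ge\rho$.

\emph{Case 2: some outcome has $t<\frac12$.} Let $\chi$ be the indicator of the event $t>\frac12$. Then $\EE|t-\chi|=\sigma$, so $|\EE\chi-\gs|\le\sigma$. For $0\le l\le r$ put
$$
  X_l=\alpha\,|t-\chi|+\sum_{i\in P_l}w_i\,|1_{i\in S}-\chi| .
$$
By the exchange principle with $U=S$ and $U'=S'$, every outcome with $\chi=1$ satisfies $w(S)+\alpha t=q$. For such an outcome, $X_r=1-q-w(B\setminus S)$. This number is non-negative and hence at least $\mu$. Therefore
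\begin{equation}\label{eq_lower}
  \EE X_r\ge\mu\,\EE\chi\ge\mu(q-\sigma).
\end{equation}

We prove by induction on $l$ that
\begin{equation}\label{eq_mismatch}
  \EE\,|1_{i\in S}-\chi|\le9^l\sigma\qquad\text{for all }i\in P_l .
\end{equation}
This implies $\EE X_l\le9^l\sigma\alpha_l$. For $l=r$, together with (\ref{eq_lower}), it gives $q\mu\le(9^r+1)\sigma$, as required.

For $l=0$ there is nothing to prove. Assume (\ref{eq_mismatch}) up to some $l<r$. Call an outcome \emph{clean} if $X_j<\alpha_j/4$ for all $0\le j\le l$. By Markov's inequality, the outcomes that are not clean have total probability at most
$$
  4\sigma\sum_{j=0}^l9^j=\frac{9^{l+1}-1}2\,\sigma .
$$
Let $i\in P_{l+1}\setminus P_l$. The probabilities of the events $\{\chi=1,\ i\notin S\}$ and $\{\chi=0,\ i\in S\}$ differ by $|\EE\chi-\gs|\le\sigma$. If one of these events contains no clean outcome, then the two probabilities sum to at most $9^{l+1}\sigma$, and we are done.

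Suppose, then, that $(S,t)$ is a clean outcome in the first event and $(S',t')$ is a clean outcome in the second. Then $t>\frac34$ and $t'<\frac14$. For $0\le j\le l$ we have
$$
  A_j:=\alpha(t-t')+w\bigl((P_j\cap S)\setminus S'\bigr)\ \ge\ \alpha_j-X_j(S,t)-X_j(S',t')\ >\ \alpha_j/2 .
$$
Start with $T=\emptyset$, and call $w_i-w(T)$ the remainder. Initially it is at most $\alpha_l/2<A_l$. For $j=l,\dots,1$, go through the islands of $P_j\setminus P_{j-1}$ that lie in $S\setminus S'$. Add each of them to $T$ if the remainder stays positive.

After round $j$, the remainder is less than $A_{j-1}$. If all islands of the round were added, this follows from the previous bound $A_j$. If one was rejected, then the remainder is at most its weight, which is at most $\alpha_{j-1}/2<A_{j-1}$.

In the end, $\tau:=(w_i-w(T))/\alpha$ satisfies $0<\tau<A_0/\alpha=t-t'$. The pairs
$$
  \bigl((S\cup\{i\})\setminus T,\ t-\tau\bigr)\qquad\text{and}\qquad
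  \bigl((S'\cup T)\setminus\{i\},\ t'+\tau\bigr)
$$
have the same weights as $(S,t)$ and $(S',t')$, so they are winning. This contradicts the exchange principle.
\end{proof}

\end{document}
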